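# The Limits of Deliverable Contingent Contracts for Display Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A contingent contract states what each advertiser will receive as a function of the realized supply of impressions. Impressions, however, must be assigned before that supply is known. We ask how much of the optimal surplus can be promised by a contract that is honored under every arrival order. We use the model of Rui, Liu, and Whinston, with divisible impressions and concave valuations of weighted impression counts, and we measure the worst-case ratio of optimal to contracted surplus. (1) If each category's supply is known within a factor $\Delta$, the best ratio is exactly $(1+\sqrt\Delta)/2$. A contract with fixed shares attains it, and we also find the exact ratio for each valuation function. (2) With no forecast and at most $d\ge2$ desirable categories per agent, the best ratio is exactly $(1+\sqrt{d-1})^2/(1+2\sqrt{d-1})$. Both results hold whether or not the provider may deliver substitute impressions of equal value. (3) With no forecast, $N$ agents, and arbitrarily many categories, the best ratio is exactly $N$ without substitution and lies between $\sqrt N/2$ and $2\sqrt N$ with it.

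**Keywords:** display advertising, contingent contracts, online allocation, lower bounds

## 1 Introduction

Display advertising is often sold before anyone knows how many impressions there will be. Rui, Liu, and Whinston (2012), henceforth RLW, propose to handle this uncertainty with contingent contracts. For each possible vector of supplies, their contract prescribes the allocation that maximizes social surplus. An online dispatcher is then expected to carry out the contract as impressions arrive.

With one category, this works perfectly. RLW show that each agent's optimal quantity increases with the supply, so the dispatcher never regrets an assignment. With several categories, the right owner of a morning impression may depend on what arrives in the afternoon. RLW suggest a dispatching rule for this case and argue informally that it comes close to the optimal allocation.

Classical online matching examples already rule out exact optimality. One might still expect a modest loss, because an online algorithm can always collect a fraction $1-1/e$ of the optimal surplus (Devanur and Jain, 2012). But that guarantee concerns the total. The identity of the agents who receive the surplus can change with the arrival order. A contingent contract names the recipients as a function of supply alone, so it can promise each agent only what she receives in the order that is worst for her.

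We call a contract *deliverable* if some dispatcher honors it in every arrival order. Delivery is *in kind* if the promised quantity of each category must be supplied. It is *in value* if the provider may substitute impressions that the agent values equally. The *loss factor* of a contract is the largest ratio of optimal surplus to contracted surplus. We find the best loss factor, in the worst case over markets, in three settings.

- **Supply is forecast within a factor $\Delta$.** The answer is $(1+\sqrt\Delta)/2$ under both forms of delivery. For example, if each supply lies between half and twice its forecast, two thirds of the optimal surplus can be promised, and in general no more. For a given valuation function, the answer is the largest ratio between that function and one of its chords over an interval $[y,\Delta y]$.
- **There is no forecast, and each agent desires at most $d\ge 2$ categories.** The answer is $(1+\sqrt{d-1})^2/(1+2\sqrt{d-1})$ under both forms of delivery. This is about $\sqrt d/2$.
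- **There is no forecast, and only the number $N$ of agents is limited.** The answer is $N$ for delivery in kind and $\Theta(\sqrt N)$ for delivery in value.

The first two results limit what better optimization or dispatching can achieve. Their lower bounds allow arbitrary contracts and fully adaptive dispatchers, and they use identical valuation functions with coefficients in $\{0,1\}$. Yet the contracts that meet these bounds are simple. The first gives each agent a fixed share of each category. The second applies RLW's single-category rule to each category with modified valuations. In these two settings, making one category's allocation contingent on another's supply does not improve the worst-case guarantee at all.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4, 5, and 6 treat the three settings in turn, and Section 7 concludes. Proofs are in Appendix A.

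## 2 Related Literature

**Contingent Contracts and Allocation Plans.** RLW build on priority rationing (Wilson, 1989) and on the optimize-and-dispatch architecture (Parkes and Sandholm, 2005). They give no quantitative guarantee for the online delivery of multi-category contracts. Vee et al. (2010) and Chen et al. (2012) compute compact serving plans from forecasts, taking the guaranteed contracts as given. Li et al. (2019) study the additional resources needed when an uncertain demand must be divided without knowledge of its future. We optimize over the contracts themselves, and we know of no earlier bounds for this problem.

**Online Allocation.** The ratio $1-1/e$ is optimal for online matching (Karp et al., 1990), budgeted allocation with small bids (Mehta et al., 2007), and divisible items with concave returns (Devanur and Jain, 2012). Patton (2025) extends it to general concave objectives with diminishing returns. These results measure realized surplus. Our bounds show that no constant guarantee survives once the surplus must be promised agent by agent. From this literature we borrow the technique of allocating by modified marginal values and using the resulting prices to bound the optimum.

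**Decisions with Local Information.** The closest quantitative result is due to Fujii (2025). When each of $n$ players sees only her own type and types are correlated, the worst-case loss in submodular welfare is $\Theta(\sqrt n)$. Viewing categories as players gives a bound of order $\sqrt M$ for rules that allocate $M$ categories separately under a known prior. Those rules need not be monotone in supply, so they need not be deliverable. For our narrower class of valuations, Section 5 gives a deliverable rule that uses no prior, replaces $M$ by $d$, and has the exact optimal ratio. Our lower bounds also cover dispatchers that observe all past arrivals. The underlying device of hiding one important partner among many common ones is familiar from communication lower bounds for matching (Dobzinski et al., 2014).

**Curvature.** Kell and Sun (2021) use the ratio of a concave function to its chords to analyze the allocation of indivisible items. The parameter in Section 4 is a version of theirs in which the endpoints of a chord have a fixed ratio rather than a given difference.

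## 3 Model Setup

A *market* has $N$ agents and $M$ categories of divisible impressions. Agent $i$ values a bundle $x_i\in\mathbb R_+^M$ at

$$u_i(x_i)=Q_i(\alpha_i\cdot x_i),\qquad \alpha_i\in\mathbb R_+^M .$$

We call $\alpha_i\cdot x_i$ her *effective impressions*, and we say that she *desires* category $m$ if $\alpha_{im}>0$. A *valuation function* $Q_i$ is concave, nondecreasing, Lipschitz, and not identically zero. We set $Q_i(0)=0$, so surplus is measured net of reservation utilities. The surplus of an allocation is $S(x)=\sum_i u_i(x_i)$. An allocation $x\ge0$ is feasible for the supply vector $w$ if $\sum_i x_{im}\le w_m$ for all $m$. Let $S^*(w)$ be the largest surplus of a feasible allocation.

The provider knows the market and a set $W\subseteq\mathbb R_+^M$ of possible supply vectors. A *contingent contract* $\xi$ assigns a feasible allocation $\xi(w)$ to each $w\in W$.

Supply arrives as a *stream*, which is a finite sequence of batches. A batch $(m,q)$ consists of $q>0$ impressions of category $m$. A *dispatcher* irrevocably divides each batch among the agents, knowing only the stream up to and including that batch.

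**Definition 1.** A contract $\xi$ is *deliverable in kind* if some dispatcher, on every stream with total $w\in W$, produces an allocation $x$ with $x_{im}\ge\xi_{im}(w)$ for all $i,m$. It is *deliverable in value* if the same holds with the weaker requirement $\alpha_i\cdot x_i\ge\alpha_i\cdot\xi_i(w)$ for all $i$.

**Definition 2.** The *loss factor* of $\xi$ is the smallest $\rho$ such that $S^*(w)\le\rho\,S(\xi(w))$ for all $w\in W$.

Three remarks clarify the scope of the lower bounds.

- Randomization does not help. If a randomized dispatcher's expected deliveries meet the contract on each stream, then its expected assignments define a deterministic dispatcher that does so too.
- Cutting batches into smaller pieces does not help. A dispatcher that sees a whole batch can simulate one that sees it piece by piece.
- RLW require continuously differentiable, strictly increasing, strictly concave valuations. Any of our functions $Q$ can be replaced by
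$$\tilde Q(z)=\frac1\varepsilon\int_1^{1+\varepsilon}Q(tz)\,dt+\varepsilon Q(1)(1-e^{-z}),$$
which has these properties and satisfies $Q\le\tilde Q\le(1+2\varepsilon)Q$. Deliverability does not depend on $Q$. Hence our lower bounds hold under RLW's assumptions, up to an arbitrarily small error.

## 4 Contracts with a Supply Forecast

### 4.1 A Motivating Example

**Example 1.** Three agents have $Q(z)=\min(z,1)$. Each pair of agents desires one category, with coefficients 1. Two of the three categories will arrive, with $3/2$ impressions each. One agent then desires both arriving categories, and the other two agents desire one each. The optimal surplus is 3.

Suppose each category arrives as one batch. A dispatcher can split the first batch equally between the two agents who desire it. It can then use the second batch to bring both of that batch's agents up to 1. This yields $11/4$ in either order.

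No contract can always promise that much. An agent who desires only one of the arriving categories can be promised only what she receives when it comes first. There are six such amounts, and their average is at most $3/4$. So for some pair of categories the contracted surplus is at most $1+2\cdot 3/4=5/2$.

The following lemma states this constraint in general.

**Lemma 1.** *Suppose a dispatcher delivers $\xi$ in value. Let $\sigma$ be a possibly empty stream with total $w^0$, and let $w\in W$ satisfy $w\ge w^0$. Suppose $m$ is the only category desired by agent $i$ for which $w_m>w^0_m$. Then $\alpha_i\cdot\xi_i(w)$ is at most her effective impressions after $\sigma$ followed by the batch $(m,w_m-w_m^0)$.*

### 4.2 Fixed-Share Contracts

In the rest of this section, the forecast consists of a positive vector $\hat w$ and a number $\Delta>1$, and

$$W=\{w:\hat w_m\le w_m\le\Delta\hat w_m\text{ for all }m\}.$$

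Define the *chord ratio* of a valuation function by

$$\kappa(Q,\Delta)=\sup_{y>0,\ 0\le\theta\le1}\ \frac{Q\big((1-\theta)y+\theta\Delta y\big)}{(1-\theta)Q(y)+\theta Q(\Delta y)} .$$

**Algorithm 1** Fixed-Share Contract

1. For each agent, set $R_i(y)=\dfrac1{\Delta-1}\displaystyle\int_1^\Delta Q_i(ty)\,\frac{dt}t$.
2. Find $\hat x\ge0$ maximizing $\sum_iR_i(\alpha_i\cdot \hat x_i)$ subject to $\sum_i\hat x_{im}=\hat w_m$ for all $m$.
3. Offer the contract $\xi_{im}(w)=(\hat x_{im}/\hat w_m)\,w_m$.

Step 2 is a single instance of RLW's allocation problem. It chooses the shares that would be best if all categories received one common, log-uniformly distributed shock. Nevertheless, its guarantee holds when the categories move separately.

**Proposition 1.** *The contract of Algorithm 1 is deliverable in kind and has loss factor at most $\max_i\kappa(Q_i,\Delta)$.*

### 4.3 A Matching Lower Bound

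**Proposition 2.** *Fix any valuation function $Q$, any $\Delta>1$, and any $\varepsilon>0$. There are a market and a forecast with factor $\Delta$, with $Q_i=Q$ and $\alpha_{im}\in\{0,1\}$ for all $i,m$, in which every contract deliverable in value has loss factor at least $\kappa(Q,\Delta)-\varepsilon$.*

The market has a simple interpretation. There are $n$ topics. Each agent targets a set of $k$ topics, each category carries $k+1$ topics, and an agent desires the categories that carry all of her topics. One topic becomes popular, and the supply of every category carrying it is multiplied by $\Delta$.

In hindsight, the extra supply can be spread evenly over all agents. But an agent who does not target the popular topic can draw on it through only one category. If that category's extra supply comes first, the dispatcher cannot tell which of its $k+1$ topics is popular. On average, such an agent can therefore be promised almost none of the extra supply.

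The proof uses $n$ supply vectors with the same total number of impressions. It therefore applies even if that total is known, and even if surplus is evaluated in expectation under a known distribution on these vectors.

**Corollary 1.** *The largest value of $\kappa(Q,\Delta)$ is $(1+\sqrt\Delta)/2$, attained by $Q(z)=\min(z,1)$. Under either form of delivery, this is the smallest loss factor that can be guaranteed in all markets with a factor-$\Delta$ forecast.*

| Forecast factor $\Delta$ | 1.21 | 2 | 4 | 9 | 100 |
|---|---|---|---|---|---|
| Fraction of optimal surplus that can always be promised | 0.952 | 0.828 | 2/3 | 1/2 | 2/11 |

The CARA function $1-e^{-z}$ used in RLW's examples lies between $(1-1/e)\min(z,1)$ and $\min(z,1)$. Its chord ratio is therefore at least $(1-1/e)(1+\sqrt\Delta)/2$.

## 5 Contracts without a Forecast

From now on $W=\mathbb R_+^M$. In this section each agent desires at most $d\ge2$ categories. Put

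$$s=\sqrt{d-1},\qquad \rho_d=\frac{(1+s)^2}{1+2s}=1+\frac{s^2}{1+2s}.$$

For example, $\rho_2=4/3$, $\rho_5=9/5$, and $\rho_{10}=16/7$.

### 5.1 Allocating Each Category Separately

We need the following form of RLW's single-category rule, which allows ties.

**Lemma 2.** *Let $f_1,\dots,f_N$ be continuous nonincreasing functions on $\mathbb R_+$. There are nonnegative nondecreasing functions $x_1(q),\dots,x_N(q)$ with sum $q$ such that $x_i(q)>0$ implies $f_i(x_i(q))=\max_jf_j(x_j(q))$.*

An agent may also be receiving other categories, so we reduce her marginal valuation before applying this rule. Every valuation function has the standard representation

$$Q(z)=az+\int\min(z,t)\,d\mu(t),$$

where $a=\lim_{z\to\infty}Q(z)/z$ and $\mu=-dQ'$ is a finite nonnegative measure on $(0,\infty)$. Define its *modified marginal valuation* by

$$b(y)=a+\int\varphi(y/t)\,d\mu(t),\qquad
\varphi(v)=\begin{cases}\dfrac{1-\rho_dv}{1-v},&0\le v\le1/\rho_d,\\[2mm]0,&v>1/\rho_d.\end{cases}\tag{1}$$

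Since $\rho_d>1$, the function $\varphi$ is continuous and nonincreasing, with values in $[0,1]$. Hence $b$ is continuous, nonincreasing, and nonnegative.

**Algorithm 2** Separate Contracts with Modified Valuations

1. Compute $b_i$ from $Q_i$ by (1).
2. For each category $m$, apply Lemma 2 to $f_i(x)=\alpha_{im}b_i(\alpha_{im}x)$ and offer $\xi_{im}(w)=x_i(w_m)$.

The choice of $\varphi$ gives the following inequality, which reduces the analysis to one agent at a time.

**Lemma 3.** *For all $z,y_1,\dots,y_d\ge0$,*

$$Q(z)-b(y_1)z+\sum_{j=1}^d b(y_j)y_j\ \le\ \rho_d\,Q\Big(\sum_{j=1}^dy_j\Big).$$

**Proposition 3.** *If each agent desires at most $d$ categories, the contract of Algorithm 2 is deliverable in kind and has loss factor at most $\rho_d$.*

### 5.2 Lower Bounds

**Proposition 4.** *For every $d\ge2$ and $\varepsilon>0$, there is a market in which each agent desires $d$ categories and every contract deliverable in value has loss factor at least $\rho_d-\varepsilon$. In this market $Q_i(z)=\min(z,1)$ and $\alpha_{im}\in\{0,1\}$.*

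The markets in Propositions 2 and 4 can be exponentially large in the parameters of their constructions. This leaves open whether the loss might grow only logarithmically with the size of the market. The next result rules that out.

**Proposition 5.** *For infinitely many $M$, there is a market with $M$ categories and at most $M$ agents in which every contract deliverable in value has loss factor at least $M^{1/16}/2$.*

In the other direction, Proposition 3 always gives a loss factor of at most $\rho_M\le1+\sqrt M/2$ for $M\ge2$.

## 6 The Value of Substitution

So far, the two forms of delivery have had the same worst case. They separate when we limit the number of agents and allow arbitrarily many categories.

**Proposition 6.** *Dividing every category equally is deliverable in kind and has loss factor at most $N$. For every $N$ and $\varepsilon>0$, there is a market with $N$ agents in which every contract deliverable in kind has loss factor at least $N-\varepsilon$.*

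When substitution is allowed, the dispatcher can use what it has learned from earlier batches. The following rule mixes equal division with a greedy allocation of imaginary copies of each batch.

**Algorithm 3** Dispatching with Substitution

Set $k=\lfloor\sqrt N\rfloor$ and give each agent a counter $v_i=0$. For each batch $(m,q)$:

1. Choose $a_1,\dots,a_N\in[0,q]$ with sum $kq$ to maximize $\sum_iQ_i(v_i+\alpha_{im}a_i)$.
2. Increase each $v_i$ by $\alpha_{im}a_i$.
3. Give agent $i$ the quantity $(ka_i+q)/(k^2+N)$.

The quantities in Step 3 sum to $q$. The greedy step depends on the arrival order, but it has a guarantee for each agent that does not.

**Lemma 4.** *After any stream with total $w$, for every agent $i$ and every bundle $0\le z\le w$,*

$$Q_i(v_i)\ \ge\ u_i(z)-\frac1k\sum_{j\ne i}u_j(z).$$

Thus the greedy step can fail an agent only if other agents value her optimal bundle highly. In that case equal division gives those other agents enough surplus to compensate, and it does so in every order.

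**Proposition 7.** *Every market with $N$ agents has a contract, delivered in value by Algorithm 3, with loss factor at most $2\sqrt N$. For every $N$, there is a market with $N$ agents in which every contract deliverable in value has loss factor at least $\sqrt N/2$.*

## 7 Summary and Future Research

Optimal contingent contracts for one category can be honored online at no cost. For many categories, honoring a contract in every arrival order has a cost that no dispatcher can avoid. We have found its exact worst-case value in terms of forecast accuracy, for each valuation function, and in terms of the number of categories that an agent desires. We have also shown that the right to substitute reduces the worst-case loss factor with $N$ agents from $N$ to order $\sqrt N$.

Two quantitative gaps remain. The bounds in Proposition 7 differ by a factor of four, and the exponent of the loss in $M$ is only known to lie between $1/16$ and $1/2$. In addition, our lower bounds rely on correlated supplies and on promises that hold in every order. Independent supplies, stationary arrivals, or an allowed probability of breach may permit better contracts.

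## Appendix A

Several proofs use the fact that, for any finitely supported distribution on $W$, the loss factor of $\xi$ is at least $\mathbb E[S^*(w)]/\mathbb E[S(\xi(w))]$.

### Proof of Lemma 1

Send $\sigma$, then the stated batch, and then the remaining supply of the other categories. This stream has total $w$, so the promise to agent $i$ must be met. She desires none of the impressions in the last part. Hence the promise is already met before that part begins. $\square$

### Proof of Proposition 1

Dividing every batch according to the fixed shares delivers the contract exactly.

The function $R_i$ is concave and continuously differentiable, with

$$R_i'(y)=\frac{Q_i(\Delta y)-Q_i(y)}{(\Delta-1)y}\quad(y>0),\qquad R_i'(0)=Q_i'(0+).$$

Put $y_i=\alpha_i\cdot\hat x_i$, $\beta_i=R_i'(y_i)\ge0$, and $\lambda_m=\max_i\beta_i\alpha_{im}$. By optimality of $\hat x$, we have $\beta_i\alpha_{im}=\lambda_m$ whenever $\hat x_{im}>0$.

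Let $\kappa=\max_i\kappa(Q_i,\Delta)\ge1$ and $\ell_i(z)=Q_i(y_i)+\beta_i(z-y_i)$. If $y_i>0$, the line $\ell_i$ meets $Q_i$ at $y_i$ and at $\Delta y_i$. Between these points, $\ell_i\le Q_i\le\kappa\ell_i$. Elsewhere on $\mathbb R_+$, concavity gives $0\le Q_i\le\ell_i$. Therefore

$$\ell_i\le Q_i\ \text{ on }[y_i,\Delta y_i],\qquad Q_i\le\kappa\ell_i\ \text{ on }\mathbb R_+.\tag{2}$$

If $y_i=0$, then $\ell_i$ is the tangent at zero and (2) still holds.

Fix $w\in W$ and an optimal allocation $x^*$. Put $z_i=\alpha_i\cdot\xi_i(w)$ and $z_i^*=\alpha_i\cdot x_i^*$. Then $z_i\in[y_i,\Delta y_i]$. The contract gives all of category $m$ to agents with $\beta_i\alpha_{im}=\lambda_m$, so

$$\sum_i\beta_iz_i^*\le\sum_m\lambda_mw_m=\sum_i\beta_iz_i .$$

Combining this with (2),

$$S^*(w)\le\kappa\sum_i\ell_i(z_i^*)\le\kappa\sum_i\ell_i(z_i)\le\kappa\,S(\xi(w)).\qquad\square$$

### Proof of Proposition 2

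Fix $y>0$ and a rational $\theta\in(0,1)$. Choose $n$ so that $k=\theta n$ is an integer.

*The market.* Agents are the $k$-subsets $B$ of $\{1,\dots,n\}$, and categories are the $(k+1)$-subsets $A$. Set $\alpha_{BA}=1$ if $B\subset A$, and $\alpha_{BA}=0$ otherwise. Each agent desires $n-k$ categories and each category is desired by $k+1$ agents. Thus $N(n-k)=M(k+1)$. Put

$$\hat w_A=h=\frac{(k+1)y}{n-k},\qquad \delta=(\Delta-1)h .$$

Note that $Mh=Ny$. For each topic $c$, let $w^c_A=h+\delta$ if $c\in A$, and $w^c_A=h$ otherwise. Exactly $\binom{n-1}{k}=N(n-k)/n$ categories receive the extra supply $\delta$.

*Optimal surplus.* Divide the first $h$ units of each category equally among the agents who desire it. Every agent receives $y$. For each $A\ni c$, give a fraction $(n-k)/n$ of the extra supply to $A\setminus\{c\}$, and a fraction $1/n$ to each of the other $k$ agents who desire $A$.

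An agent not containing $c$ receives one large fraction, and an agent containing $c$ receives $n-k$ small ones. Either way she gains $\delta(n-k)/n\ge\theta(\Delta-1)y$. Hence, for every $c$,

$$S^*(w^c)\ge N\,Q\big((1-\theta)y+\theta\Delta y\big).\tag{3}$$

*Contracted surplus.* Fix a contract $\xi$ and a dispatcher that delivers it in value. Write $e(c,B)=\alpha_B\cdot\xi_B(w^c)$. Let $\sigma$ be a fixed stream with total $\hat w$, and let $g_B$ be the effective impressions of agent $B$ after $\sigma$. Then $\sum_Bg_B\le Ny$. Let $p(B\mid A)$ be the fraction of the batch $(A,\delta)$ that goes to $B$ when this batch comes immediately after $\sigma$.

Consider first the $N(n-k)$ pairs $(c,B)$ with $c\notin B$. The only category with extra supply that $B$ desires is $B\cup\{c\}$. By Lemma 1,

$$e(c,B)\le g_B+\delta\,p(B\mid B\cup\{c\}).$$

These pairs correspond bijectively to the $M(k+1)$ inclusions $B\subset A$, and $\sum_Bp(B\mid A)\le1$ for each $A$. Each agent appears equally often. So the average of $e(c,B)$ over these pairs is at most

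$$y+\frac\delta{k+1}=y+\frac{(\Delta-1)y}{n-k}.$$

Now consider the $Nk$ pairs with $c\in B$. For each $c$, take any stream with total $w^c$ that begins with $\sigma$. All promises are met on this stream, so

$$\sum_{B\ni c}e(c,B)\le\sum_{B\ni c}g_B+\frac{\delta N(n-k)}n .$$

Sum over $c$ and divide by $Nk$. The average of $e(c,B)$ over these pairs is at most

$$y+\frac{\delta(n-k)}k=\Delta y+\frac{(\Delta-1)y}k .$$

Applying Jensen's inequality to each group of pairs gives

$$\frac1n\sum_cS(\xi(w^c))\le N\left[(1-\theta)\,Q\Big(y+\frac{(\Delta-1)y}{n-k}\Big)+\theta\,Q\Big(\Delta y+\frac{(\Delta-1)y}k\Big)\right].\tag{4}$$

As $n\to\infty$, the ratio of the right sides of (3) and (4) tends to the quotient in the definition of $\kappa(Q,\Delta)$. That quotient is continuous in $\theta$, so rational $\theta\in(0,1)$ suffice to approach the supremum. $\square$

### Proof of Corollary 1

Write $(1-\theta)y+\theta\Delta y=ty$, so that $t\in[1,\Delta]$ and $\theta=(t-1)/(\Delta-1)$. Concavity gives $Q(y)\ge Q(ty)/t$, and monotonicity gives $Q(\Delta y)\ge Q(ty)$. Therefore

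$$\frac{(1-\theta)Q(y)+\theta Q(\Delta y)}{Q(ty)}\ge\frac{1-\theta}t+\theta=\frac{\Delta/t+t-2}{\Delta-1}\ge\frac2{1+\sqrt\Delta}.$$

Equality holds throughout for $Q(z)=\min(z,1)$, $t=\sqrt\Delta$, and $y=1/\sqrt\Delta$. The second claim follows from Propositions 1 and 2, because delivery in kind implies delivery in value. $\square$

### Proof of Lemma 2

Suppose first that the $f_i$ are strictly decreasing. Let $x(q)$ be the unique maximizer of $\sum_i\int_0^{x_i}f_i$ over nonnegative vectors with sum $q$. The stated condition on the $f_i$ is its first-order condition.

Let $q<q'$, $x=x(q)$, and $x'=x(q')$. If $x_i'<x_i$ for some $i$, then $x_j'>x_j$ for some $j$. Since $x_i>0$ and $x_j'>0$,

$$f_i(x_i')>f_i(x_i)\ge f_j(x_j)>f_j(x_j')\ge f_i(x_i'),$$

a contradiction. So each $x_i(q)$ is nondecreasing. These functions sum to $q$, so each is also 1-Lipschitz.

In general, apply this argument to $f_i(x)-x/n$ for $n=1,2,\dots$. By the Arzelà–Ascoli theorem, a subsequence of the solutions converges pointwise. The required properties pass to the limit because the $f_i$ are continuous. $\square$

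### Proof of Lemma 3

Both sides are linear in $(a,\mu)$. For $Q(z)=z$ we have $b=1$, and the claim follows from $\rho_d\ge1$. It remains to treat $Q(z)=\min(z,t)$. By scaling we may take $t=1$, so that $b=\varphi$.

Since $0\le\varphi\le1$, we have $\min(z,1)-\varphi(y_1)z\le1-\varphi(y_1)$. By (1), $1-\varphi(y_1)(1-y_1)=\min(\rho_dy_1,1)$. The left side of the claim is therefore at most

$$\min(\rho_dy_1,1)+\sum_{j=2}^d\varphi(y_j)y_j .\tag{5}$$

Because $\varphi\le1\le\rho_d$, expression (5) is at most $\rho_d\sum_jy_j$. Next, the identity

$$(1-v)-(1+2s)\,v\,(1-\rho_dv)=\big(1-(1+s)v\big)^2$$

shows that $v\varphi(v)\le1/(1+2s)$ for all $v\ge0$. So (5) is also at most $1+s^2/(1+2s)=\rho_d$. Together these bounds give $\rho_d\min(\sum_jy_j,1)$. $\square$

### Proof of Proposition 3

Each $\xi_{im}$ is a nondecreasing function of $w_m$ alone, and $\sum_i\xi_{im}=w_m$. The dispatcher delivers the contract exactly by assigning the increments of these functions.

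Fix $w$ and put

$$y_{im}=\alpha_{im}\xi_{im}(w),\qquad \lambda_m=\max_i\alpha_{im}b_i(y_{im}),\qquad \beta_i=b_i\big(\max_my_{im}\big).$$

Since $b_i$ is nonincreasing, $\beta_i\alpha_{im}\le\lambda_m$ for all $i,m$. By Lemma 2, $\lambda_mw_m=\sum_ib_i(y_{im})y_{im}$. Let $z_i^*$ be agent $i$'s effective impressions in an optimal allocation. Then

$$\sum_i\beta_iz_i^*\le\sum_m\lambda_mw_m=\sum_{i,m}b_i(y_{im})y_{im},$$

and consequently

$$S^*(w)\le\sum_i\Big[Q_i(z_i^*)-\beta_iz_i^*+\sum_mb_i(y_{im})y_{im}\Big].$$

For each $i$, at most $d$ of the numbers $y_{im}$ are nonzero. List them with the largest first and pad the list with zeros to length $d$. Lemma 3 bounds the $i$th bracket by $\rho_d\,u_i(\xi_i(w))$. $\square$

### Proof of Proposition 4

Let $L=d-1=s^2$, and fix integers $1\le r<k$. There is one *shared* category for each point of the grid $\{1,\dots,L\}^k$. There is one agent for each axis-parallel line, specified by a direction and the values of the other $k-1$ coordinates. She desires the $L$ points of her line and one *exclusive* category of her own. All her positive coefficients are 1, and $Q_i(z)=\min(z,1)$.

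Choose a uniformly random set $J$ of $r$ coordinates, and fix them to uniformly random values. This defines a subgrid with $P=L^{k-r}$ points. The lines meeting it are of two types:

- There are $P(k-r)/L$ *inner* lines, whose direction is outside $J$. They lie within the subgrid.
- There are $Pr$ *crossing* lines, whose direction is in $J$. Each meets the subgrid in exactly one point.

Give supply $r$ to every point of the subgrid, supply 1 to the exclusive category of every inner line, and supply 0 to all other categories. Each point can give one unit to each of its $r$ crossing lines. Hence

$$S^*(w)=P\Big(r+\frac{k-r}L\Big).$$

Fix a contract and a dispatcher that delivers it in value. When $(m,r)$ is the first batch, let $p_j(m)$ be the fraction given to the line through $m$ in direction $j$. By Lemma 1, a crossing line through $m$ in direction $j$ is promised surplus at most $r\,p_j(m)$. Each inner line contributes at most 1, and all other lines contribute 0.

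A uniformly random point $m$ of the random subgrid is uniform on the whole grid and independent of $J$. Since $\sum_jp_j(m)\le1$, we have $\mathbb E\sum_{j\in J}p_j(m)\le r/k$. It follows that

$$\mathbb E[S(\xi(w))]\le P\Big(\frac{r^2}k+\frac{k-r}L\Big).$$

With $\theta=r/k$, the loss factor is at least

$$\frac{\theta+(1-\theta)/s^2}{\theta^2+(1-\theta)/s^2}.$$

Let $\theta$ approach $1/(1+s)$ through rational values. The numerator tends to $1/s$ and the denominator to $(1+2s)/\big(s(1+s)^2\big)$. Their ratio is $\rho_d$. $\square$

### Proof of Proposition 5

Let $n$ be a positive multiple of 8 and put $k=2^{n/8}$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. The greedy Gilbert–Varshamov construction therefore gives $k$ words at pairwise distance at least $n/4$. Represent each word $c$ by the set $\{(t,c_t):1\le t\le n\}$. This yields $n$-element subsets $T_1,\dots,T_k$ of a $2n$-element set, with pairwise intersections of size at most $3n/4$.

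Categories are the binary vectors indexed by this $2n$-element set, so $M=2^{2n}=k^{16}$. Agents form $k$ groups. Group $j$ has one agent for each binary pattern on $T_j$, and she desires the categories that agree with her pattern. Thus $N=k2^n\le M$. All positive coefficients are 1, and $Q_i(z)=\min(z,1)$.

Choose $j$ uniformly and fix the coordinates outside $T_j$ uniformly. Give supply 1 to the $2^n$ categories consistent with this choice, and supply 0 to the others. These categories correspond bijectively to the agents of group $j$, so $S^*(w)=2^n$.

When $(m,1)$ is the first batch, let $p_j(m)$ be the amount given to the agent of group $j$ who desires $m$. By Lemma 1, this bounds the promise to that agent. A random supplied category is uniform and independent of $j$, and $\sum_jp_j(m)\le1$. So the chosen group contributes at most $2^n/k$ in expectation.

In any other group, at most $2^{3n/4}=2^n/k^2$ agents desire a supplied category. These groups together contribute at most $2^n/k$. The loss factor is therefore at least $k/2=M^{1/16}/2$. $\square$

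### Proof of Proposition 6

Equal division of each batch delivers the contract $\xi_i(w)=w/N$. By concavity, its surplus is at least $\sum_iu_i(w)/N\ge S^*(w)/N$.

For the lower bound, let $L\ge2$ be an integer. Take $M=L^{2N}$ categories, set all coefficients to 1, and let

$$Q_i(z)=\min(L^{-i}z,\ L^i),\qquad i=1,\dots,N.$$

Fix a contract and a dispatcher that delivers it in kind. Let $p_{im}$ be the amount given to agent $i$ when $(m,1)$ is the first batch. Any category can come first, so $\xi_{im}(w)\le p_{im}$ whenever $w_m=1$.

Some agent $j$ has $\sum_mp_{jm}\le M/N$. Give supply 1 to the $L^{2j}$ categories with the smallest values of $p_{jm}$, and supply 0 to the others. Allocating everything to $j$ shows that $S^*(w)\ge L^j$.

The contract promises $j$ at most $L^{2j}/N$ impressions, worth at most $L^j/N$. An agent $i<j$ contributes at most $L^i\le L^{j-1}$. An agent $i>j$ contributes at most $L^{2j-i}\le L^{j-1}$. The loss factor is thus at least $(1/N+N/L)^{-1}$, which tends to $N$ as $L\to\infty$. $\square$

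### Proof of Lemma 4

Index the batches by $t$, writing them as $(m_t,q_t)$. Let $a_{jt}$ be the amount chosen for agent $j$ in Step 1, and let $v_{jt}$ be her counter after batch $t$. Put

$$\gamma_{jt}=Q_j(v_{jt})-Q_j(v_{j,t-1})\ge0,\qquad f_t=z_{m_t}/w_{m_t}\in[0,1].$$

For every agent $j$ we have $\alpha_j\cdot z=\sum_tf_tq_t\alpha_{jm_t}$.

Let $\beta$ be the right derivative of $Q_i$ at the final counter $v_i$. Since $\sum_tf_ta_{it}\alpha_{im_t}\le v_i$, monotonicity and concavity give

$$u_i(z)\le Q_i(v_i)+\beta\sum_tf_t\,\alpha_{im_t}(q_t-a_{it}).\tag{6}$$

Consider a batch with $a_{it}<q_t$ and an agent $j\ne i$ with $a_{jt}>0$. Moving a small amount from $j$ to $i$ is feasible in Step 1 and cannot improve its objective. So the left derivative of $a\mapsto Q_j(v_{j,t-1}+\alpha_{jm_t}a)$ at $a_{jt}$ is at least $\alpha_{im_t}Q_i'(v_{it}+)\ge\alpha_{im_t}\beta$. By concavity, $\gamma_{jt}\ge\beta\alpha_{im_t}a_{jt}$. Since $\sum_{j\ne i}a_{jt}=kq_t-a_{it}\ge k(q_t-a_{it})$, we obtain

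$$\beta\,\alpha_{im_t}(q_t-a_{it})\le\frac1k\sum_{j\ne i}\gamma_{jt}.\tag{7}$$

This also holds trivially when $a_{it}=q_t$.

Finally, fix $j$. Put $\delta_t=\alpha_{jm_t}a_{jt}$ and $r_t=\sum_{\tau\le t}f_\tau\delta_\tau$. Then $r_{t-1}\le v_{j,t-1}$, so concavity gives

$$Q_j(r_t)-Q_j(r_{t-1})\ge f_t\big[Q_j(r_{t-1}+\delta_t)-Q_j(r_{t-1})\big]\ge f_t\gamma_{jt}.$$

Because $a_{jt}\le q_t$, the final value of $r_t$ is at most $\alpha_j\cdot z$. Summing over $t$ yields

$$\sum_tf_t\gamma_{jt}\le u_j(z).\tag{8}$$

Substituting (7) and then (8) into (6) proves the lemma. $\square$

### Proof of Proposition 7

*Upper bound.* Fix $w$ and an optimal allocation $x^*$. On any stream with total $w$, Algorithm 3 gives agent $i$ effective impressions

$$\alpha_i\cdot x_i=\frac{k^2}{k^2+N}\cdot\frac{v_i}k+\frac N{k^2+N}\cdot\frac{\alpha_i\cdot w}N .$$

By concavity and $Q_i(v_i/k)\ge Q_i(v_i)/k$,

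$$u_i(x_i)\ge\frac{k\,Q_i(v_i)+N\,u_i(w/N)}{k^2+N}.$$

Since $\sum_jx_j^*\le w$, concavity also gives $Nu_i(w/N)\ge\sum_ju_i(x_j^*)$. Applying Lemma 4 with $z=x_i^*$, we find

$$u_i(x_i)\ge G_i:=\frac{(k+1)\,u_i(x_i^*)+\sum_{j\ne i}\big[u_i(x_j^*)-u_j(x_i^*)\big]}{k^2+N}.$$

The number $G_i$ does not depend on the stream.

Let $e_i$ be the infimum of $\alpha_i\cdot x_i$ over all streams with total $w$. By continuity, $Q_i(e_i)\ge G_i$. To define $\xi(w)$, take the allocation produced on any one such stream and scale down each agent's bundle until her effective impressions equal $e_i$. This contract is feasible, and Algorithm 3 delivers it in value. The bracketed terms cancel when we sum over $i$, so

$$S(\xi(w))\ge\frac{k+1}{k^2+N}\,S^*(w)\ge\frac{S^*(w)}{2\sqrt N}.$$

The last step uses $k^2\le N$ and $k+1\ge\sqrt N$.

*Lower bound.* Let $r=\lceil\sqrt N\rceil$. For each set $A$ of $r$ agents, create a category desired by exactly those agents. Also give each agent an exclusive category. All positive coefficients are 1, and $Q_i(z)=\min(z,1)$.

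Choose a uniformly random set $C$ of $r-1$ agents. Supply one unit of the exclusive category of each member of $C$, and one unit of the category $C\cup\{i\}$ for each $i\notin C$. Then $S^*(w)=N$.

Let $p(i\mid A)$ be the amount given to $i$ when $(A,1)$ is the first batch. By Lemma 1, an agent $i\notin C$ is promised at most $p(i\mid C\cup\{i\})$. If $i$ is chosen uniformly outside $C$, then conditional on $A=C\cup\{i\}$ she is uniform in $A$. Her expected promise is therefore at most $1/r$. Hence

$$\mathbb E[S(\xi(w))]\le r-1+\frac{N-r+1}r\le2\sqrt N,$$

and the loss factor is at least $\sqrt N/2$. $\square$
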